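# Optimal Reductions from Revenue Optimization to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Muñoz Medina and Vassilvitskii showed how to turn a least-squares bid predictor into reserve prices. We determine the best guarantee that any black-box reduction from pricing to regression can offer. If the best price function in the regression class earns $R^*$, then polynomially many least-squares calls earn, up to any desired accuracy, the value $R$ that solves $(R^*-R)e^{R^*/R}=1-R$. Doing better takes exponentially many calls or samples, whichever convex losses are used and whatever form the prices take.

We also find the optimal guarantee when the class contains transforms of the price function. Suppose bids are bounded away from zero and the best price function falls short of the mean bid by $s$. Without transforms, the optimal shortfall has order $\sqrt s$. Adding the square of the price function lowers it to $s^{2/3}$, which yields a polynomial-time algorithm for linear prices. No finite set of smooth transforms improves this exponent. A constant-factor approximation is possible with finitely many transforms, but only with ones that are jointly nowhere differentiable.

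## 1 Introduction

A seller who auctions many different items needs a rule that maps the features of an item to a reserve price. Fitting such a rule directly is difficult, because revenue grows with the price and then drops to zero once the price passes the bid. Regression, by contrast, is routine for almost every model class in use.

Muñoz Medina and Vassilvitskii [2017] connected the two problems. They take a predictor of the bid, group items by their predictions, and use the best empirical price in each group. If the predictor has squared loss $\eta^2$, then the gap between the mean bid and the revenue, which they call the *separation*, is $O(\eta^{2/3})$.

This bound is tight in terms of $\eta$, but it does not say what the seller gives up by relying on regression. The model class may contain an excellent price function even when none of its members predicts bids well. Nor does the seller have to use the bids as labels, use the squared loss, or stop after one fit. We therefore ask the general question. Given a regression routine for a class, and complete freedom in how to use it, how close can the seller come to the best price function in that class?

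We answer this question exactly, for every distribution of bids. The optimal reduction still fits, clusters, and prices each cluster separately, but it fits a different loss.

### 1.1 Related Work

Mohri and Muñoz Medina [2014] introduced the problem of learning reserve prices from features. They showed that convex surrogates are not calibrated for it, and proposed solving a sequence of convex problems. Rudolph et al. [2016] iterate regressions, and Shen et al. [2019] minimize a convex market-clearing loss. Biggs [2022] proves revenue bounds for convex losses under log-concavity assumptions. None of these works bounds what all such methods can achieve.

For linear prices, Huchette et al. [2020] prove that exact optimization is hard and study a linear relaxation. Liu et al. [2020] give an additive $\epsilon$-approximation under norm bounds, which Huh and Kandasamy [2025] extend to the online setting. Both schemes take time exponential in a power of $1/\epsilon$.

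Several of our ideas have precedents in learning theory. Omnipredictors [Gopalan et al., 2022, 2024] choose actions on a partition within which the benchmark class is uncorrelated with the label. Ben-David et al. [2012] and Daniely et al. [2014] bound what convex surrogates achieve for halfspaces. Diakonikolas et al. [2021] use moment matching to show that polynomial regression is optimal for statistical query learning under Gaussian features.

**Our results.** We give a reduction to least squares (Theorem 1) and an unconditional matching lower bound for all reductions to convex losses (Theorem 2). Their common guarantee is the value of an extremal problem in which features play no role. We solve that problem in closed form when the benchmark is the regression class itself (Theorem 3). We then determine what is gained when the class also contains transforms of the benchmark price $h$, as it does in polynomial regression (Theorem 4).

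The table shows the resulting separation when bids lie in $[\beta,1]$ for a fixed $\beta\in(0,1)$ and $h$ has small separation $s$.

| The class contains | Method | Separation |
|---|---|---|
| $h$ | least squares on bids, then clustering | $\Theta(s^{1/3})$ |
| $h$ | optimal reduction | $(1+o(1))\sqrt{2(1-\beta)s}$ |
| $h,h^2,\dots,h^k$, with $k\ge2$ | optimal reduction | $s+s^{2/3}k^{-1/3}$, up to a factor $O(\log^2k)$ |
| any finite set of $C^2$ transforms of $h$ | optimal reduction | $\Omega(s^{2/3})$ |
| one fixed finite set of rough transforms of $h$ | optimal reduction | $\Theta(s)$ |

## 2 Setup

Features and bids $(x,b)\in\mathcal X\times[0,1]$ are drawn from a distribution $D$, and $F$ denotes the distribution of $b$. A price $z\in[0,1]$ earns $z\mathbb 1_{z\le b}$ and so loses
$$\ell(z,b)=b-z\mathbb 1_{z\le b}\in[0,1].$$
The separation of $r\colon\mathcal X\to[0,1]$ is $S(r)=\mathbb E[\ell(r(x),b)]$, and its revenue is $\mathbb E[b]-S(r)$. Lowering a price by $t$ increases $\ell$ by at most $t$. If $b\ge\beta>0$, then
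$$|z-b|\le \ell(z,b)/\beta. \tag{1}$$

Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be the regression class. A *link* is a Hölder continuous map $\phi=(\phi_1,\dots,\phi_k)\colon[0,1]\to[0,1]^k$ such that $1,\phi_1,\dots,\phi_k$ are linearly independent. Our benchmark is
$$s_\phi=\inf\{S(h)\ :\ h\colon\mathcal X\to[0,1],\ \ \phi_j\circ h\in\mathcal H\text{ for all }j\},$$
and we assume that some such $h$ exists.

For the identity link $\phi(z)=z$, the benchmark is the best price function in $\mathcal H$. The link $\phi(z)=(z,z^2)$ describes, for example, quadratic regression used to compete with linear prices.

### 2.1 Reductions and Generalization

We say that $\mathcal H$ has *complexity* $d\ge1$ if its Rademacher complexity on any $m$ points is at most $\sqrt{d/m}$. A class of pseudo-dimension $p$ has complexity $O(p)$. The convex hull of $N\ge 2$ functions has complexity $2\log N$.

A *reduction* is a randomized algorithm that knows $\mathcal X$, $d$ and $\phi$, draws samples from $D$, and accesses $\mathcal H$ only through an oracle. In a *convex call* it submits a real-valued convex function $\Phi$ of the values of $f$ at finitely many points of its choice. The oracle returns an exact minimizer $f\in\mathcal H$.

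A *least-squares call* is the special case $\Phi(f)=\sum_i(f(x_i)-y_i)^2$, with arbitrary real labels $y_i$. Calls may be adaptive, and the output may be any price function.

## 3 Warmup

We first measure the reduction of Muñoz Medina and Vassilvitskii against this benchmark. Suppose bids lie in $[\beta,1]$ and some $h\in\mathcal H$ has separation $s$. By (1), the best squared loss is at most $s/\beta$, so their bound becomes $O(s^{1/3})$.

This exponent is correct for their method. Let $x$ take the values $-1/4$, $0$, $\Delta$ with probabilities $p$, $1-p-\Delta$, $\Delta$. Let the corresponding bids be $1/2$, $3/4$, $3/4-\Delta$. Choose $p=O(\Delta^3)$ with $p(1-p)=16\Delta^3(1-\Delta)$. Then $x$ and $b$ are uncorrelated, so the population least-squares affine predictor is constant. Every constant price has separation $\Omega(\Delta)$, whereas the price $3/4-x$ has separation $O(\Delta^3)$.

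A better loss is the convex envelope of $\ell(\cdot,b)$ on $[0,1]$, which also underlies the relaxation of Huchette et al. [2020]:
$$\bar\ell(u,b)=(b-u)_++\frac b{1-b}(u-b)_+\ \le\ \ell(u,b).$$
The second term is zero when $b=1$. Minimizing this loss over $\mathcal H$ gives a predictor to which the next lemma applies.

**Lemma 1.** *Let bids lie in $[\beta,1]$ with $0\le\beta<1$. Suppose $\mathbb E[\bar\ell(f(x),b)]\le s$, where $0<s\le(1-\beta)/2$. Then $S((f-t)_+)\le\sqrt{2(1-\beta)s}$ for some offset $t$.*

*Proof.* Let $\Delta=\sqrt{2(1-\beta)s}\le1-\beta$ and draw $t$ uniformly from $[0,\Delta]$. We have
$$\ell((u-t)_+,b)\le(b-u)_++t+b\mathbb 1_{t<u-b}.$$
The mean of the right side over $t$ is at most $\Delta/2+\frac{1-\beta}{\Delta}\bar\ell(u,b)$. Setting $u=f(x)$ and averaging over $D$ gives at most $\Delta$. ∎

We will see that no reduction improves on this bound as $s\to0$, even in the constant.

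## 4 Results Overview

Regression detects a good price function only through the averages of its transforms. It should therefore fail when those averages do not depend on the bid. The following definition isolates this situation.

**Definition.** A *market* is a random triple $(c,z,b)$ consisting of a cluster $c$, a price $z\in[0,1]$ and a bid $b\in[0,1]$, where $c$ and $z$ take finitely many values. It is *balanced* if $\mathbb E[\phi(z)\mid c,b]$ depends only on $c$. Its *informed* and *blind* separations are, respectively,
$$\mathbb E[\ell(z,b)]\qquad\text{and}\qquad\mathbb E_c\Big[\inf_p\mathbb E[\ell(p,b)\mid c]\Big].$$
The informed and blind revenues are $\mathbb E[b]$ minus these quantities.

Let $\Gamma_\phi(F,s)$ be the supremum of the blind separation over balanced markets with bid distribution $F$ and informed separation at most $s$. Such markets exist for every $s>0$: let $c=z$ be the bid rounded down to a fine grid. Mixing markets with disjoint clusters shows that $\Gamma_\phi(F,\cdot)$ is concave, and hence continuous for $s>0$.

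**Theorem 1.** *Fix a link $\phi$. For every $\delta\in(0,1)$ there is a reduction that uses $d\cdot\mathrm{poly}(1/\delta)$ samples, $\mathrm{poly}(1/\delta)$ least-squares calls and polynomial additional time, with the following guarantee. For every $D$ and every class of complexity $d$, with probability at least $1-\delta$, its output satisfies*
$$S(r)\le\Gamma_\phi(F,s_\phi+\delta)+\delta.$$

**Theorem 2.** *Fix $\phi$, $F$ and $s,\delta>0$. There is $c_0>0$ such that, for every large $d$, there is a finite $\mathcal X$ with the following property. For every reduction that uses at most $e^{c_0d}$ samples and convex calls, there are a convex class of complexity $d$, an exact oracle for it, and a distribution $D$ such that*
$$s_\phi\le s+\delta\qquad\text{and}\qquad\mathbb E[S(r)]\ge\Gamma_\phi(F,s)-\delta.$$
*The bids of $D$ lie in the support of $F$, and their distribution is within $\delta$ of $F$ in total variation.*

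Thus $\Gamma_\phi$ is the optimal guarantee, and it remains to compute it. Let $\Gamma^\beta_\phi(s)$ be its supremum over all $F$ supported in $[\beta,1]$. For $R\in(0,1]$, let $\rho(R)$ be the unique $\rho\ge R$ with
$$(\rho-R)\,e^{\rho/R}=1-R,$$
and let $\rho(0)=0$. We will see that $\rho$ is an increasing bijection of $[0,1]$.

**Theorem 3.** *Let $\phi$ be the identity link.*

*(a) Among balanced markets with blind revenue at most $R\in(0,1)$, the supremum of the informed revenue is $\rho(R)$. Consequently, if the best price function in $\mathcal H$ earns $R^*$, the optimal revenue guarantee is $\rho^{-1}(R^*)$.*

*(b) For $0\le\beta<1$, we have $\Gamma^\beta_\phi(s)=(1+o(1))\sqrt{2(1-\beta)s}$ as $s\to0$.*

The largest value of $R^*-\rho^{-1}(R^*)$ is $0.1544\ldots$. This is the worst-case additive cost of optimizing revenue through regression.

**Theorem 4.** *Fix $\beta\in(0,1)$ and let $s\in(0,1]$.*

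*(a) For $\phi(z)=(z,\dots,z^k)$ with $k\ge2$, and constants $c,C>0$ that depend only on $\beta$,*
$$c\Big(s+\frac{s^{2/3}}{k^{1/3}\log^2k}\Big)\le\Gamma^\beta_\phi(s)\le C\Big(s+\frac{s^{2/3}}{k^{1/3}}\Big).$$

*(b) Every twice continuously differentiable link has $\Gamma^\beta_\phi(s)=\Omega(s^{2/3})$.*

*(c) There is a link with $\Gamma^\beta_\phi(s)=O(s)$.*

*(d) If $\phi$ is differentiable at even one point of $(\beta,1)$, then $\Gamma^\beta_\phi(s)/s\to\infty$ as $s\to0$.*

For linear prices, the oracle in part (a) can be implemented efficiently.

**Corollary 1.** *Let $\mathcal X\subseteq\mathbb R^n$ and let bids lie in $[\beta,1]$ for a fixed $\beta\in(0,1)$. Suppose some affine $h\colon\mathcal X\to[0,1]$ has separation $s$. In time $\mathrm{poly}(n,1/\delta)$ one can learn, with probability $1-\delta$, a price function with separation $O(s^{2/3})+\delta$.*

The corollary needs no assumption on the distribution of features or on the norm of the weights.

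### 4.1 Algorithm Description

Choose $\theta=\Theta(\delta^3)$ with $1/\theta$ an integer. Let $Z\subset[0,1]$ be a uniform grid of size $\mathrm{poly}(1/\theta)$, fine enough that rounding $z$ down to $Z$ moves both $z$ and $\phi(z)$ by at most $\theta$. For $u\in\mathbb R^k$ define
$$\psi(u,b)=\min_{\nu}\Big\{\mathbb E_{z\sim\nu}[\ell(z,b)]+\frac1\theta\big\|\mathbb E_{z\sim\nu}[\phi(z)]-u\big\|^2\Big\}, \tag{2}$$
where $\nu$ ranges over distributions on $Z$. This is a small convex quadratic program. For the identity link, $\psi$ is a smoothed version of $\bar\ell$.

The algorithm minimizes the empirical mean of $\psi$ by the method of Frank and Wolfe [1956]. It then clusters and prices as Muñoz Medina and Vassilvitskii do.

**Algorithm 1.**

1. Draw $m=\Theta(d\,\theta^{-k-4})$ samples $(x_i,b_i)$. Set $u^0=0$ and $T=\theta^{-2}$.
2. For $t=0,\dots,T-1$:
   - Compute $a_i=\nabla_u\psi(u^t(x_i),b_i)$ for every $i$.
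   - For each $j\le k$, let $f_j\in\mathcal H$ be the least-squares fit to the labels $-a_{ij}/\theta$.
   - Set $u^{t+1}=(1-\gamma_t)u^t+\gamma_t(f_1,\dots,f_k)$, where $\gamma_t=2/(t+2)$.
3. Split $[0,1]^k$ into cubes of side $\theta$. Assign $x$ to the cube $c(x)$ that contains $u^T(x)$.
4. On $m$ fresh samples, choose for each cube the price in $Z$ with the highest empirical revenue. Let $r(x)$ be the price of $c(x)$.

## 5 Bounding Separation

This section proves Theorems 3 and 4. Let $\mathcal P$ be the span of $1,\phi_1,\dots,\phi_k$, and let $\mathcal P_+$ consist of its members that are nonnegative on $[0,1]$. Within a cluster of a balanced market, $\mathbb E[P(z)\mid b]$ is constant in $b$ for every $P\in\mathcal P$.

### 5.1 The Identity Link

Consider a cluster in which $\mathbb E[z\mid b]=\mu$. Jensen's inequality gives
$$\mathbb E[\ell(z,b)\mid b]\ge\bar\ell(\mu,b). \tag{3}$$
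Equality holds if we take $z=\mu$ when $b\ge\mu$, and $z\in\{b,1\}$ with mean $\mu$ when $b<\mu$.

The extremal bids follow the *equal revenue distribution on $[R,\mu]$*. It has $\Pr(b\ge t)=R/t$ for $t\in[R,\mu]$ and an atom at $\mu$. To give $z$ finite support, we round these bids down to a fine grid in $[R,\mu]$. The blind revenue stays at most $R$, and $\mathbb E[b]$ and $\mathbb E[\bar\ell(\mu,b)]$ change arbitrarily little.

*Proof of Theorem 3(a).* Let a cluster have blind revenue $R$, so that $\Pr(b\ge t)\le\min(1,R/t)$. If $R=0$, $\mu\le R$ or $\mu=1$, its informed revenue is at most $R$. Otherwise we use the identity
$$b-\bar\ell(\mu,b)=(1-\mu)\int_0^{\min(b,\mu)}\frac{dt}{(1-t)^2}.$$
By (3), the informed revenue is at most
$$(1-\mu)\int_0^\mu\frac{\min(1,R/t)}{(1-t)^2}\,dt=R\Big(1+(1-\mu)\log\frac{\mu(1-R)}{(1-\mu)R}\Big), \tag{4}$$
and the equal revenue distribution attains this bound.

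Substitute $w=(1-\mu)/\mu$. The second term in the parentheses becomes $\frac w{1+w}\log\frac{1-R}{wR}$. It is largest when $we^{1+w}=(1-R)/R$, where it equals $w$. This choice has $\mu\in(R,1)$. So the maximum of (4) is $R(1+w)$, which satisfies the equation defining $\rho(R)$.

To combine clusters, differentiate $\rho(R)=R(1+w)$ to obtain
$$\rho'(R)=w+\int_0^1e^{-(1+w)t}\,dt.$$
This expression increases with $w$ and is at least $1-1/e$. Since $w$ decreases with $R$, the function $\rho$ is increasing and concave. Jensen's inequality then extends the bound to markets with several clusters.

The statement about reductions follows from Theorems 1 and 2, because $\rho^{-1}$ is Lipschitz. ∎

The same parametrization gives $\rho(R)-R=(1/w+e^{1+w})^{-1}$, whose maximum is the value $0.1544\ldots$ quoted above.

*Proof of Theorem 3(b).* The upper bound follows from (3) and Lemma 1, with the cluster mean $\mu$ as the predictor.

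For the lower bound, fix $\mu\in(\beta,1)$. Use the equal revenue distribution with $R=\mu-\Delta$ and let $\Delta\to0$. The blind separation is $R\log(\mu/R)=(1+o(1))\Delta$. The informed separation is
$$\int_R^\mu\frac R{b^2}\cdot\frac{b(\mu-b)}{1-b}\,db=(1+o(1))\frac{\Delta^2}{2(1-\mu)}.$$
Hence $\liminf_{s\to0}\Gamma^\beta_\phi(s)/\sqrt s\ge\sqrt{2(1-\mu)}$. Now let $\mu$ decrease to $\beta$. ∎

### 5.2 Upper Bounds for Richer Links

The upper bounds in Theorem 4 are concave in $s$. It therefore suffices to treat a single cluster whose informed separation is at most $s>0$.

Write $\sigma=s/\beta$ and $e_b=\mathbb E[|z-b|\mid b]$. By (1), $\mathbb E[e_b]\le\sigma$. We can thus fix a reference bid $b_0$ at which the balance condition holds and $e_{b_0}\le\sigma$. Balance transfers what we know about $z$ at $b_0$ to almost every other bid.

We will post the price $p=(b_0-\Delta)_+$. Suppose that $\Pr(z>b\mid b)\ge1/K$ for almost every $b<p$. Then the sales that $p$ loses cost at most $Ks$, so
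$$\mathbb E[\ell(p,b)]\le\Delta+\mathbb E|b-b_0|+Ks. \tag{5}$$

*Proof of Theorem 4(c).* By the embedding theorem of Assouad [1983], there are constants $N,A$ and a map $\xi\colon[0,1]\to\mathbb R^N$ with
$$|z-z'|\le\|\xi(z)-\xi(z')\|^2\le A|z-z'|.$$
Form the link from the coordinates of $\xi$ and the function $\|\xi\|^2$, rescaling them into $[0,1]$ and dropping dependent ones. Then $\|\xi(\cdot)-\xi(b_0)\|^2$ belongs to $\mathcal P$. It follows that $\mathbb E[|z-b_0|\mid b]\le A\sigma$ for almost every $b$.

In particular, $\mathbb E|b-b_0|\le(A+1)\sigma$. With $\Delta=2A\sigma$, Markov's inequality allows $K=2$. So (5) is $O(s)$. ∎

Polynomials of bounded degree cannot imitate $|z-b_0|$ near $b_0$. At short distances we use a variance bound instead.

*Proof of the upper bound in Theorem 4(a).* Let $n$ be the largest odd integer with $2n\le k$, so that $n\ge k/6$. With $T_n$ the Chebyshev polynomial, define
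$$U(t)=\int_0^t\Big(\frac{T_n(v)}{nv}\Big)^2dv,\qquad Q(t)=tU(t).$$
Both are polynomials of degree at most $k$.

On $[-1,1]$ we have $|T_n(v)|=|\sin(n\arcsin v)|$. Hence $0\le U'(t)\le\min(1,(nt)^{-2})$, and $U'(t)\ge1/2$ when $|t|\le1/n$. It follows that, on $[-1,1]$,
$$\tfrac12\min(|t|,\tfrac1n)\le|U(t)|\le\min(|t|,\tfrac2n),\qquad U(t)^2\le Q(t)\le\tfrac{2|t|}n,\qquad|Q'(t)|\le\tfrac3n.$$

By balance, $\mu=\mathbb E[U(z-b_0)\mid b]$ and $q=\mathbb E[Q(z-b_0)\mid b]$ do not depend on $b$. Evaluating them at $b_0$ gives $|\mu|\le\sigma$ and $q\le2\sigma/n$. The Lipschitz bounds on $U$ and $Q$ then give
$$|U(b-b_0)|\le\sigma+e_b,\qquad Q(b-b_0)\le(2\sigma+3e_b)/n.$$
Use the first inequality when $|b-b_0|\le1/n$ and the second otherwise. In both cases $|b-b_0|\le4\sigma+6e_b$, so $\mathbb E|b-b_0|\le10\sigma$.

Set $\Delta=8\sigma+(\sigma^2/n)^{1/3}$ and let $b<p$. The event $z\le b$ implies $z-b_0\le-\Delta$.

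- If $\Delta\ge1/n$, Markov's inequality bounds its conditional probability by $q/Q(\Delta)\le4\sigma/\Delta\le1/2$.
- If $\Delta<1/n$, the event implies $U(z-b_0)\le-\Delta/2\le\mu-\Delta/4$. The conditional variance of $U(z-b_0)$ is at most $q$. Cantelli's inequality gives $\Pr(z>b\mid b)\ge(1+16q/\Delta^2)^{-1}$.

We may therefore take $K=2+16q/\Delta^2$, for which $Ks\le2s+32(\sigma^2/n)^{1/3}$. Substituting into (5) completes the proof. ∎

### 5.3 Markets with Two Bids

The remaining parts of Theorem 4 use a single cluster with one common bid and one rare, slightly lower bid.

**Lemma 2.** *Let $\beta\le b<M\le1$ and $\Delta=M-b$. Let $\pi$ be a positive measure on $[0,1]$ of mass $\epsilon$, and let $\gamma\in[0,1]$. Suppose that*
$$P(M)+\int P\,d\pi\ge(1-\gamma)P(b)\qquad\text{for all }P\in\mathcal P_+.$$
*Then $\Gamma^\beta_\phi(s)\ge\beta\Delta$ whenever $s\ge\int\ell(z,M)\,d\pi(z)+\Delta(\epsilon+\gamma)$.*

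*Proof.* Let $\nu_M=(\delta_M+\pi)/(1+\epsilon)$ and $\alpha=(1-\gamma)/(1+\epsilon)\ge1-\gamma-\epsilon$. The functional $P\mapsto\int P\,d\nu_M-\alpha P(b)$ is nonnegative on $\mathcal P_+$. Since $\mathcal P\subset C[0,1]$ contains the constants, the Riesz extension theorem represents this functional by a positive measure $\nu'$. Thus $\nu_b=\alpha\delta_b+\nu'$ is a probability measure under which $\phi$ has the same mean as under $\nu_M$.

Let the bid be $b$ with probability $\Delta$ and $M$ otherwise, and draw $z$ from the corresponding measure. The informed separation is at most $\int\ell(z,M)\,d\pi+\Delta(1-\alpha)$. Any finite list of integrals of a probability measure is matched by a finitely supported one [Richter, 1957], so we may assume that $z$ has finite support.

A fixed price at most $b$ loses at least $(1-\Delta)\Delta$, and a higher one loses at least $b\Delta$. Both quantities are at least $\beta\Delta$. ∎

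*Proof of Theorem 4(d).* Let $\phi$ be differentiable at $M\in(\beta,1)$ and fix $A\ge1$. All norms on $\mathcal P$ are equivalent. So, uniformly over $P\in\mathcal P_+$ as $\Delta\to0$,
$$P(M)\ge\frac A{A+1}P(M-\Delta)+\frac1{A+1}P(M+A\Delta)-o(\Delta)\int_0^1P.$$
For small $\Delta$, Lemma 2 applies with $\gamma=1/(A+1)$ and $\pi$ equal to $\Delta/A$ times Lebesgue measure. It gives $\Gamma_\phi^\beta(3\Delta/A)\ge\beta\Delta$. Since $A$ is arbitrary, the claim follows. ∎

*Proof of Theorem 4(b) and of the lower bound in (a).* Let $M=(1+\beta)/2$. We need numbers $0<\omega\le w\le(1-M)/8$ such that
$$\omega\max_{|z-M|\le\omega}|P''(z)|\le\frac1{w^2}\int_{M-w}^MP+\int_0^1P\qquad\text{for all }P\in\mathcal P_+. \tag{6}$$
For a fixed $C^2$ link, they exist by equivalence of norms. For polynomials of degree $k$, Appendix B shows that we can take $\omega=\Omega(1/(k\log^6k))$. It thus suffices to prove $\Gamma^\beta_\phi(s)=\Omega(s+s^{2/3}\omega^{1/3})$.

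First let the bid be $1$ with probability $\beta s$ and $\beta$ otherwise, and let $z=\beta$ always. Both separations of this market equal $\beta(1-\beta)s$. This gives the term $s$, and it settles the case $s>5\omega$.

Now suppose $t=s/5\le\omega$, and put
$$\Delta=t^{2/3}\omega^{1/3}\ \le\ \lambda=t^{1/3}\omega^{2/3}\ \le\ \omega,\qquad b=M-\Delta.$$
Let $\pi$ have density $t(1+w^{-2}\mathbb 1_{[M-w,M]})$. Its mass is at most $2t/w$, and $\int\ell(z,M)\,d\pi\le2t$.

Interpolate $P\in\mathcal P_+$ linearly between $b$ and $b+\lambda$. Since $P(b+\lambda)\ge0$,
$$P(M)\ge\Big(1-\frac\Delta\lambda\Big)P(b)-\Delta\lambda\max_{|z-M|\le\omega}|P''(z)|.$$
We have $\Delta\lambda=t\omega$, so (6) bounds the last term by $\int P\,d\pi$. Lemma 2 applies with $\gamma=\Delta/\lambda$, because
$$2t+\Delta\Big(\frac{2t}w+\frac\Delta\lambda\Big)\le5t=s.$$
Therefore $\Gamma^\beta_\phi(s)\ge\beta t^{2/3}\omega^{1/3}$. ∎

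## 6 Analysis of the Algorithm

We show that the clusters found by Algorithm 1 are the clusters of a balanced market. Constants in this section depend only on $\phi$. The first step is to see that approximate balance can be made exact at small cost.

**Lemma 3.** *There are $C>0$, $u_0\in\mathbb R^k$ and a finite set $Z_0\subset[0,1]$ with the following property. Suppose $\|\mathbb E_\nu[\phi]-u\|\le\epsilon$ and $0<\alpha=C\epsilon\le1$. Then there is a distribution $\nu'$ on $Z_0$ such that $\phi$ has mean $(1-\alpha)u+\alpha u_0$ under $(1-\alpha)\nu+\alpha\nu'$.*

*Proof.* By linear independence, some set $Z_0$ of $k+1$ points has affinely independent images under $\phi$. The simplex they span contains a ball, say with center $u_0$ and radius $1/C$. Choose $\nu'$ so that $\mathbb E_{\nu'}[\phi]=u_0+\frac{1-\alpha}\alpha(u-\mathbb E_\nu[\phi])$. ∎

*Proof of Theorem 1.* Fix $h$ with $\phi_j\circ h\in\mathcal H$ for all $j$ and $S(h)\le s_\phi+\theta$.

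**The loss.** The objective in (2) is jointly convex in $(\nu,u)$, so $\psi$ is convex in $u$. Let $\nu$ be a minimizer at $u$ and put $a=\frac2\theta(u-\mathbb E_\nu[\phi])$. Using the same $\nu$ at $u+v$ gives
$$\psi(u+v,b)\le\psi(u,b)+\langle a,v\rangle+\|v\|^2/\theta. \tag{7}$$
Together with convexity, this shows that $a$ is the gradient. On $[0,1]^k$, both $\psi$ and its gradient are $O(1/\theta)$. Finally, rounding $z$ down to $Z$ shows that
$$\psi(\phi(z),b)\le\ell(z,b)+2\theta. \tag{8}$$

**Optimization.** Let $\widehat\Psi(u)=\frac1m\sum_i\psi(u(x_i),b_i)$. The function $f_j$ fits the labels $-a_{ij}/\theta$ at least as well as $\phi_j\circ h$ does. Expanding the squares gives
$$\frac1m\sum_ia_{ij}f_j(x_i)\le\frac1m\sum_ia_{ij}\phi_j(h(x_i))+\frac\theta2.$$
Put $E_t=\widehat\Psi(u^t)-\widehat\Psi(\phi\circ h)-k\theta/2$. By (7) and convexity,
$$E_{t+1}\le(1-\gamma_t)E_t+\gamma_t^2k/\theta.$$
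Induction gives $E_t\le4k/(\theta(t+2))$ for $t\ge1$. Hence $E_T=O(\theta)$.

**Generalization.** Each coordinate of $u=u^T$ lies in the convex hull of $\mathcal H$, which also has complexity $d$. Apply the vector contraction inequality [Maurer, 2016] and McDiarmid's inequality. With probability $1-\delta/2$, the empirical and expected values of $\psi$ differ, uniformly over all such $u$, by
$$O\Big(\frac1\theta\sqrt{\frac{d+\log(2/\delta)}m}\Big)=O(\theta).$$
On this event, (8) yields
$$\mathbb E[\psi(u(x),b)]\le s_\phi+O(\theta). \tag{9}$$

**The market.** Let $\nu_{x,b}$ attain the minimum in $\psi(u(x),b)$. Both terms in (2) are nonnegative. So (9) implies that a price drawn from $\nu_{x,b}$ has expected loss at most $s_\phi+O(\theta)$. It also implies
$$\mathbb E\big\|\mathbb E_{\nu_{x,b}}[\phi]-u(x)\big\|^2=O(\theta).$$

Call $(x,b)$ *bad* if this norm exceeds $\theta^{1/3}$, and *good* otherwise. Bad pairs have probability $O(\theta^{1/3})$. In each cube that has a good pair, give all bad pairs the distribution of one fixed good pair. In the other cubes, use the price $0$ throughout.

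Within each cube, the means of $\phi$ now lie within $O(\theta^{1/3})$ of a common point. Lemma 3 makes them equal while changing each distribution by $O(\theta^{1/3})$ in total variation.

Draw $(x,b)\sim D$, and draw $z$ from the modified $\nu_{x,b}$. Then $(c(x),z,b)$ is a balanced market with bid distribution $F$. Its informed separation is at most $s_\phi+O(\theta^{1/3})\le s_\phi+\delta$. Its blind separation is therefore at most $\Gamma_\phi(F,s_\phi+\delta)$.

**Pricing.** This blind separation is the least separation under $D$ of a price function that depends only on $c(x)$. Restricting prices to $Z$ costs at most $\theta$ and leaves $|Z|^{\theta^{-k}}$ candidates. By Hoeffding's inequality and a union bound, step 4 selects one within $O(\theta)$ of the best with probability $1-\delta/2$. ∎

For the identity link, step 2 can be replaced by a single convex call that minimizes $\widehat\Psi$. In the worst case, one call with this loss is thus as good as any subexponential number of calls with arbitrary convex losses.

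*Proof of Corollary 1.* Let $\phi(z)=(z,z^2)$, and let $\mathcal H$ consist of the quadratic polynomials clipped to $[0,1]$. This class has complexity $O(n^2)$.

Answer each call by least squares over the quadratics whose values on the sample lie in $[0,1]$, and clip the result. This is a convex quadratic program. Its answer lies in $\mathcal H$ and fits at least as well as $h$ and $h^2$, which is all that the proof of Theorem 1 uses. Run the algorithm with accuracy $\Theta(\delta^{3/2})$ and apply Theorem 4(a). ∎

Lemma 3 also explains why Theorem 4 needs $\beta>0$. Take equally likely bids $\Delta$ and $2\Delta$, start from $z=b$, and restore balance. For a Lipschitz link this changes $z$ with probability $O(\Delta)$. The informed separation is then $O(\Delta^2)$, while the blind separation is $\Delta/2$. Hence $\Gamma^0_\phi(s)=\Omega(\sqrt s)$.

## 7 Limits of Every Reduction

To prove Theorem 2, we hide a good price function among decoys. Balance ensures that it has no advantage over the decoys in expectation. Since the oracle is exact, we must also rule out an advantage due to chance. The next lemma, proved in Appendix A, does this.

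**Lemma 4.** *For every $p>0$ there is $C_p$ with the following property. Let $(Y_x)$ and $(Y'_x)$ be finite families of independent, mean-zero random variables. Suppose each value of $Y_x$ has probability at least $p$, and $Y'_x$ takes only values that $Y_x$ takes. Then for every $L\ge1$ there is $\tau$ with*
$$\Pr\Big(\sum_xY'_x>\tau\Big)\le2e^{-L}\qquad\text{and}\qquad\Pr\Big(\sum_xY_x\ge\tau\Big)\ge e^{-C_pL}.$$

*Proof of Theorem 2.* Fix a balanced market with bid distribution $F$, informed separation at most $s$, and blind separation at least $\Gamma_\phi(F,s)-\delta/2$. Let $\mathcal C$ be its set of clusters and $\nu_c$ the distribution of $z$ given $c$. Let $p$ be the smallest positive mass of any $\nu_c$.

**The instance.** For a large integer $L$, let $N=\lceil e^L\rceil$ and $\mathcal X=\mathcal C\times[N]$. Let $\Pi$ be the distribution of a random function $g$ on $\mathcal X$ with independent values $g(c,i)\sim\nu_c$.

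For each $j$, the sets $\{g:\langle a,\phi_j\circ g\rangle\ge\tau\}$, with $a\in\mathbb R^{\mathcal X}$ and $\tau\in\mathbb R$, form a family of VC dimension at most $v=|\mathcal X|+1$. By the $\epsilon$-net theorem [Haussler and Welzl, 1987], some $O(\frac v\epsilon\log\frac v\epsilon)$ functions meet every such set of $\Pi$-measure at least $\epsilon$. Take $\epsilon=e^{-C_pL}$, and let $G$ be the union of these $k$ nets. Then $\log|G|=O(L)$.

Draw $h\sim\Pi$ and define
$$\mathcal H_0=\mathrm{conv}\{\phi_j\circ g:g\in G,\ j\le k\},\qquad\mathcal H_h=\mathrm{conv}\big(\mathcal H_0\cup\{\phi_j\circ h:j\le k\}\big).$$
The class $\mathcal H_h$ has complexity $O(L)$. We choose $L=\Omega(d)$ so that it has complexity $d$.

To sample from $D_h$, draw $c$ as in the market and $i$ uniformly, and let $x=(c,i)$. Then draw $b$ from its distribution in the market given $c$ and $z=h(x)$.

For each convex call $\Phi$, fix a minimizer $f_\Phi$ over $\mathcal H_0$. The oracle for $\mathcal H_h$ returns $f_\Phi$ whenever it is still a minimizer over $\mathcal H_h$. Otherwise it returns any minimizer.

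**The oracle does not reveal $h$.** Suppose the reduction uses at most $m=\lfloor e^{L/3}\rfloor$ samples and calls. Consider the *null run*, in which it receives $m$ samples from $D_h$ but every call is answered by $f_\Phi$. The calls and output of this run depend only on the samples and the reduction's coins.

With probability at least $1-m^2/N$, the sampled points are distinct. Condition on such a sample and on the coins. The values $h(x)$ are still independent. At an unsampled point, $h(x)$ has distribution $\nu_c$. At a sampled point, it has the distribution of $z$ given $c$ and the observed bid. In both cases it lies in the support of $\nu_c$, and by balance $\phi(h(x))$ has mean $\mathbb E_{\nu_c}[\phi]$.

Fix a call $\Phi$ of the null run, viewed as a convex function on $\mathbb R^{\mathcal X}$. By optimality, $\Phi$ has a subgradient $-a$ at $f_\Phi$ such that $\langle a,f\rangle\le\langle a,f_\Phi\rangle$ for all $f\in\mathcal H_0$. If the same inequality holds for every $\phi_j\circ h$, then $f_\Phi$ also minimizes $\Phi$ over $\mathcal H_h$.

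For a given $j$, apply Lemma 4 to the centered versions of $a_x\phi_j(g(x))$, with $g\sim\Pi$, and of $a_x\phi_j(h(x))$. The two are centered by the same constant. The set of $g$ whose sum is at least $\tau$ has measure at least $\epsilon$, so it contains some $g\in G$. Except with probability $2e^{-L}$, we then have
$$\langle a,\phi_j\circ h\rangle\le\langle a,\phi_j\circ g\rangle\le\langle a,f_\Phi\rangle.$$
By a union bound, the real run coincides with the null run except with probability $m^2/N+2kme^{-L}=o(1)$.

**The output is blind.** At an unsampled point $x=(c,i)$, the value $h(x)$ is independent of the output of the null run. After averaging over $h(x)$, the bid at $x$ has its distribution in the market given $c$. The expected loss at $x$ is therefore at least that of the best fixed price for $c$.

The sampled points have total mass at most $m/N$. So, on average over $h$, the expected separation of the real run is at least the blind separation minus $o(1)$.

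By the law of large numbers, with probability $1-o(1)$ over $h$, the distribution of $(c,h(x),b)$ under $D_h$ is within $\delta$ of the market in total variation. For such $h$ we have $s_\phi\le S(h)\le s+\delta$, and the bid distribution is as claimed. Separations are bounded, so for large $L$ one such $h$ also has $\mathbb E[S(r)]\ge\Gamma_\phi(F,s)-\delta$. ∎

The obstacle is not a lack of data. Maximizing empirical revenue directly over $G\cup\{h\}$ would reach separation $s+O(\delta)$ from $O(d/\delta^2)$ samples.

## 8 Conclusion

We have determined how much revenue a seller can secure through a regression routine, and shown that fitting one convex loss and then pricing clusters attains it. The proofs of Theorems 1 and 2 use only that the loss is bounded and that lowering a price by $t$ costs at most $t$. Both theorems therefore hold for second-price auctions with a reserve as well, with $b$ replaced by the two highest bids.

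Two questions remain. The bounds of Theorem 4(a) differ by a factor of $\log^2k$. More importantly, our lower bound concerns black-box reductions. It does not exclude a polynomial-time algorithm that exploits the geometry of linear prices to beat the exponent $2/3$ of Corollary 1.

## A Proof of Lemma 4

We separate the largest terms and split the others into blocks, as Montgomery-Smith [1990] does for Rademacher sums.

Let $M_x$ be the largest value of $Y_x$. Discard the indices with $M_x=0$, for which both variables vanish. Since $Y_x$ has mean zero and its smallest value has probability at least $p$, all its values lie in $[M_x-M_x/p,\,M_x]$. Also $\mathbb E[Y_x^2]\ge pM_x^2$.

For a set $A$ of indices, let $W=\sum_{x\in A}Y_x$ and $v_A^2=\sum_{x\in A}M_x^2$. Then $\mathbb E[W^2]\ge pv_A^2$ and $\mathbb E[W^4]\le3(v_A/p)^4$. By Hölder's inequality, $\mathbb E[W_+]=\frac12\mathbb E|W|$ is at least a constant multiple of $v_A$. The Paley–Zygmund inequality then gives $\kappa\in(0,1)$, depending only on $p$, such that
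$$\Pr(W\ge\kappa v_A)\ge\kappa. \tag{10}$$

Let $J=\lceil2L/(p\kappa)^2\rceil$ and $n=\lceil2J/p\rceil$. Both are $O(L)$. If there are at most $n$ indices, take $\tau=\sum_xM_x$. The sum of the $Y'_x$ never exceeds this value, and the sum of the $Y_x$ attains it with probability at least $p^n$.

Otherwise let $I$ contain the $n$ indices with the largest $M_x$, and set
$$a=\min_{x\in I}M_x,\qquad V^2=\sum_{x\notin I}M_x^2,\qquad\tau=\sum_{x\in I}M_x-\frac{an}2+\frac{V\sqrt L}p.$$

**The bound for $Y'$.** The variables $1-Y'_x/M_x$ lie in $[0,1/p]$ and have mean one. By Hoeffding's inequality, their sum over $I$ is at least $n/2$ except with probability $e^{-np^2/2}\le e^{-L}$. In that case $\sum_{x\in I}(M_x-Y'_x)\ge an/2$.

Hoeffding's inequality also gives $\sum_{x\notin I}Y'_x\le V\sqrt L/p$ except with probability $e^{-2L}$. Together these prove the first claim.

**The bound for $Y$.** With probability at least $p^n$, we have $Y_x=M_x$ for all $x\in I$. The remaining indices are independent of this event, and there are two cases.

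If $V^2<2Ja^2$, then $V\sqrt L/p\le aJ/p\le an/2$. It suffices that $\sum_{x\notin I}Y_x\ge0$, which has probability at least $\kappa$ by (10).

If $V^2\ge2Ja^2$, then each remaining $M_x^2$ is at most $V^2/(2J)$. We can greedily partition these indices into $J$ sets $A$, each with $v_A^2\ge V^2/(2J)$. By (10), with probability at least $\kappa^J$,
$$\sum_{x\notin I}Y_x\ge\kappa V\sqrt{J/2}\ge V\sqrt L/p.$$

In both cases $\Pr(\sum_xY_x\ge\tau)\ge p^n\kappa^J\ge e^{-C_pL}$. ∎

## B Inequality (6) for Polynomials

We use four classical facts about a polynomial $P$ of degree at most $n$ on an interval $I$ of length $w$ [DeVore and Lorentz, 1993]. Here $\|P\|_I=\max_I|P|$.

1. (Nikolskii) $\|P\|_I=O(n^2/w)\int_I|P|$.
2. (Markov) $\|P'\|_I\le(2n^2/w)\|P\|_I$.
3. (Chebyshev) $|P|\le\cosh(2)\,\|P\|_I$ at real points within $w/n^2$ of $I$.
4. (Bernstein) $|P|\le\varrho^n\|P\|_I$ inside the Bernstein ellipse of $I$ with parameter $\varrho>1$.

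All constants below depend only on $\beta$. Let $P$ have degree at most $k$ and be nonnegative on $[0,1]$. Set
$$w=\frac{1-M}{8k},\qquad n=\Big\lceil\log_2\frac{k^2}w\Big\rceil=O(\log k),\qquad I=[M-w,M].$$

The complex disc of radius $4w$ about $M$ lies inside a Bernstein ellipse of $[0,1]$ with parameter $1+O(1/k)$. By facts 1 and 4, $|P|=O(k^2)\int_0^1P$ on this disc.

Let $P_n$ be the Taylor polynomial of $P$ at $M$ of degree $n$. For $|z-M|\le w$, Cauchy's estimates give
$$|P(z)-P_n(z)|+w^2|P''(z)-P_n''(z)|=O(2^{-n}k^2)\int_0^1P=O(w)\int_0^1P. \tag{11}$$

Apply fact 1 to $P_n$ on $I$, then fact 2 twice, and then fact 3 to $P_n''$. This yields
$$\max_{|z-M|\le w/n^2}|P_n''(z)|=O(n^6w^{-3})\int_I|P_n|.$$
Using (11) to replace $P_n$ by $P$ on both sides, we obtain a constant $C\ge1$ with
$$\max_{|z-M|\le w/n^2}|P''(z)|\le\frac{Cn^6}w\Big(\frac1{w^2}\int_IP+\int_0^1P\Big).$$
Thus (6) holds with $\omega=w/(Cn^6)=\Omega(1/(k\log^6k))$. ∎
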